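# A Least-Squares Proof of the Performance Formulas for Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the error analysis of Lahat and Jutten for joint independent subspace analysis (JISA) with second-order statistics. To first order, the estimating equations are the normal equations of a linear regression in white noise. The error covariance, the mean square error (MSE) and, for Gaussian data, the Fisher information matrix (FIM) and Cramér-Rao lower bound (CRLB) all follow from this regression. The hypotheses are those of the original analysis: independent and temporally white source groups, an invertible Hessian, and small errors, which we state as a moment condition. The covariance and MSE formulas then hold with remainder $O(T^{-3/2})$ in the sample size $T$, for Gaussian and non-Gaussian sources alike. As a supplement, we verify the small-error condition for the minimizer of the contrast, when the decomposition is unique and the samples are independent and identically distributed (i.i.d.) with a bounded density and a finite moment of order greater than six.**

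***Index Terms*—Joint blind source separation, independent subspace analysis, second-order methods, performance analysis, least squares**

## I. INTRODUCTION

This work concerns the accuracy of blind separation when several linear mixtures are processed together and their latent components are multidimensional. The model, JISA, combines multidimensional independent component analysis [2] with independent vector analysis (IVA) [3]. Lahat and Jutten [1] derived the asymptotic covariance and MSE of its Gaussian maximum likelihood (ML) estimator. They showed that these formulas attain the CRLB for Gaussian data and remain valid for other distributions.

Their derivation, which adapts [4], has two computational parts. The first expands the estimating equations block by block and produces a matrix $\mathcal H$ [1, App. F]. The second evaluates the covariance of the gradient through Kronecker products and finds $\mathcal H$ again [1, App. G]. For one-dimensional components, performance bounds appear in [5], and a perturbation analysis of a Gaussian quasi-ML estimator with presumed covariances appears in [6].

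The ideas that we use have a long history. Browne [7] related Gaussian ML to generalized least squares in covariance structure models. Anderson and Amemiya [8] showed that Gaussian limit laws survive in factor analysis under independence and finite second moments. Weighted least squares on off-diagonal entries is used for joint diagonalization in [9], and a recent analysis of an orthogonal scalar model uses the orthogonality of scores for different pairs of sources [10]. As we recall, the identifiability studies [11], [12] already factor the Hessian as a Gram matrix, and we claim no novelty for that factorization.

Our contribution is a direct proof in which one linear map does the work of both computations in [1]. A relative error $F$ in the demixing matrix changes the source covariance $S$ by $\mathcal LF=FS+SF^\dagger$, to first order. The estimator chooses $F$ to cancel the empirical cross-covariances in the least-squares sense. In the relevant inner product these cross-covariances are exactly white, whatever the source distribution. The error covariance is therefore $(\mathcal L^*\mathcal L)^{-1}/T$, and $\mathcal L^*\mathcal L=\mathcal H$. Sec. IV proves this, including the remainders, without using any lemma of [1].

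All quantities are real. We write $\dagger$ for transpose, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\operatorname{cond}$ for the spectral condition number. The commutation matrix $\mathcal T_{p,q}$ maps $\operatorname{vec}F$ to $\operatorname{vec}F^\dagger$ for $p\times q$ matrices $F$. Constants in $O(\cdot)$ depend neither on $T$ nor on the realization of the data. We use the identity

$$\operatorname{tr}\{F^\dagger PF'Q\}=(\operatorname{vec}F)^\dagger(Q^\dagger\otimes P)\operatorname{vec}F'.\tag{1}$$

Sec. II and III set up the model and the estimator. Sec. IV states and proves the main theorem. Sec. V and the appendices verify the small-error condition, and are not needed for that proof. Sec. VI compares the argument with the original one.

## II. JISA: MODEL AND PROBLEM FORMULATION

We observe $K$ mixtures $x^{[k]}(t)=A^{[k]}s^{[k]}(t)$, $1\le t\le T$, with invertible $M\times M$ matrices $A^{[k]}$. Each $s^{[k]}$ consists of $N$ subvectors $s_i^{[k]}$ of dimensions $m_i$, and $A_i^{[k]}$ denotes the corresponding column block of $A^{[k]}$. Stacking the mixtures gives

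$$x(t)=As(t)\in\mathbb R^L,\qquad A=\bigoplus_{k=1}^KA^{[k]},\qquad L=KM.\tag{2}$$

The $i$th *group* $s_i$ stacks $s_i^{[1]},\dots,s_i^{[K]}$. We assume the following.

**(A1)** The processes $s_1(\cdot),\dots,s_N(\cdot)$ are mutually independent and zero-mean, and $E\{s_i(t)s_i^\dagger(u)\}=\delta_{tu}S_{ii}$ with $S_{ii}$ positive definite.

Let $S$ and $X=ASA^\dagger$ be the covariances of $s(t)$ and $x(t)$. Their empirical versions are $\bar S=\frac1T\sum_ts(t)s^\dagger(t)$ and $\bar X=A\bar SA^\dagger$.

Two block structures are involved. For the mixtures, let $\mathcal A$ be the algebra of all matrices $\bigoplus_kF^{[k]}$, and let $[\cdot]_{kl}$ denote the block for mixtures $k$ and $l$. For the groups, let $\Pi_i\in\mathcal A$ be the diagonal projection onto the entries of group $i$, let $Y_{ij}$ denote the block of $Y$ for groups $i$ and $j$, and put

$$\mathcal D(Y)=\sum_i\Pi_iY\Pi_i,\qquad\mathcal O(Y)=Y-\mathcal D(Y).$$

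Then $\mathcal O(S)=0$, and $Z=\mathcal O(\bar S)$ holds the empirical cross-covariances between groups.

The quantities to be estimated are the oblique projections

$$P_i=A\Pi_iA^{-1}=\bigoplus_kP_i^{[k]},$$

which extract the components $P_i^{[k]}x^{[k]}=A_i^{[k]}s_i^{[k]}$.

## III. COMPONENT SEPARATION USING SECOND-ORDER STATISTICS

### A. Contrast Function

For invertible $B\in\mathcal A$ and positive definite $\bar X$, the Gaussian ML contrast [1, Eq. (12)] is

$$C(B)=\tfrac12\log\det\mathcal D(Y)-\tfrac12\log\det Y,\qquad Y=B\bar XB^\dagger.\tag{3}$$

This is the Kullback-Leibler divergence between $\mathcal N(0,Y)$ and $\mathcal N(0,\mathcal D(Y))$. It is nonnegative, and it vanishes exactly when $\mathcal O(Y)=0$.

A *rescaling* replaces $B$ by $\Lambda B$, where $\Lambda=\mathcal D(\Lambda)\in\mathcal A$ is invertible. It changes neither $C$ nor the projections $B^{-1}\Pi_iB$, so it also preserves stationary points.

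### B. Estimating Equations

Along $(I+\varepsilon F)B$, the derivative of $Y$ at $\varepsilon=0$ is $FY+YF^\dagger$. Hence that of $C$ is $\operatorname{tr}\{F^\dagger\mathcal D(Y)^{-1}Y\}-\operatorname{tr}F$, and $B$ is stationary if and only if

$$\operatorname{tr}\{F^\dagger\mathcal D(Y)^{-1}\mathcal O(Y)\}=0\qquad\text{for all }F\in\mathcal A.\tag{4}$$

We consider any estimator $\hat P_1,\dots,\hat P_N\in\mathcal A$ that equals $B^{-1}\Pi_iB$, for a solution $B$ of (4), whenever $\bar X$ lies in some fixed neighbourhood of $X$. Elsewhere it may be defined arbitrarily, which allows for singular $\bar X$.

### C. Figure of Merit

With $\delta P_i=\hat P_i-P_i$, the component error is measured by

$$\mathrm{MSE}_i^{[k]}=E\Big\{\frac1T\sum_{t=1}^T\|\delta P_i^{[k]}x^{[k]}(t)\|^2\Big\}.\tag{5}$$

Put $\|\delta P\|=\sum_i\|\delta P_i\|$ and $\rho=\|\bar S-S\|+\|\delta P\|$. The *small-error condition of order $q$* is

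$$E\{\rho^q\}=O(T^{-q/2}).\tag{6}$$

The analysis in [1] takes the errors to be of order $T^{-1/2}$, and their double and triple products to be of orders $T^{-1}$ and $T^{-3/2}$ [1, Eq. (35), App. B, C]. Condition (6) is the precise form of that convention.

## IV. ERROR ANALYSIS

### A. Error Terms and Main Result

To fix the scale of the demixing matrix, we use a device familiar from the perturbation theory of projections [13]. Define

$$G=\sum_i\Pi_iA^{-1}\hat P_iA=I+O(\|\delta P\|),\qquad\mathcal E=\mathcal O(G).\tag{7}$$

If $\hat P_i=B^{-1}\Pi_iB$, then $G=\mathcal D((BA)^{-1})\,BA$. Thus, whenever $G$ is invertible, $B$ can be rescaled so that $BA=G$. The blocks of $\mathcal E$ are then the relative errors of [1, Eq. (26)].

The matrix $\mathcal E$ lies in $\mathcal V=\{F\in\mathcal A:\mathcal D(F)=0\}$. The *coordinate vector* $f$ of $F\in\mathcal V$ lists, for each pair $i<j$, first $\operatorname{vec}F_{ij}^{[k]}$, $k=1,\dots,K$, and then $\operatorname{vec}F_{ji}^{[k]}$, $k=1,\dots,K$. Let $e$ be the coordinate vector of $\mathcal E$. Let $g$ be that of the matrix in $\mathcal V$ with blocks $[S_{ii}^{-1}\bar S_{ij}]_{kk}$. Define

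$$\mathcal H=\bigoplus_{i<j}\begin{bmatrix}S_{jj}\odot S_{ii}^{-1}&I_K\otimes\mathcal T_{m_j,m_i}\\ I_K\otimes\mathcal T_{m_i,m_j}&S_{ii}\odot S_{jj}^{-1}\end{bmatrix},\tag{8}$$

where $U\odot V$ has blocks $[U]_{kl}\otimes[V]_{kl}$. This matrix is symmetric. As in [1], we assume:

**(A2)** $\mathcal H$ is invertible.

Let $\Gamma_{ij}^{[k]}$ be the diagonal block of $\mathcal H^{-1}$ that corresponds to $\operatorname{vec}F_{ij}^{[k]}$. Finally, let $J_i^{[k]}$ be the matrix defined by

$$J_i^{[k]}f=\operatorname{vec}\,[A(\Pi_iF-F\Pi_i)A^{-1}]_{kk}.\tag{9}$$

The commutator in (9) has blocks $F_{ij}$ in block row $i$, blocks $-F_{ji}$ in block column $i$, and zeros elsewhere.

**Theorem 1** (Lahat and Jutten). *Assume (A1) and (A2), and let the estimator be as in Sec. III-B.*

*(a) For every $T$, $g$ has mean zero and covariance $\mathcal H/T$. For all data,*

$$e=-\mathcal H^{-1}g+O(\rho^2),\qquad\operatorname{vec}\delta P_i^{[k]}=-J_i^{[k]}\mathcal H^{-1}g+O(\rho^2).\tag{10}$$

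*If (6) holds with $q=4$, the remainders have root mean square $O(1/T)$.*

*(b) If (6) holds with $q=3$, then $e$ and $\delta P_i^{[k]}$ have mean $O(1/T)$, and*

$$\operatorname{Cov}(e)=\tfrac1T\mathcal H^{-1}+O(T^{-3/2}),\tag{11}$$

$$\operatorname{Cov}(\operatorname{vec}\delta P_i^{[k]})=\tfrac1TJ_i^{[k]}\mathcal H^{-1}J_i^{[k]\dagger}+O(T^{-3/2}),\tag{12}$$

$$\begin{aligned}\mathrm{MSE}_i^{[k]}=\frac1T\sum_{j\ne i}\Big(&\operatorname{tr}\{([S_{jj}]_{kk}\otimes A_i^{[k]\dagger}A_i^{[k]})\Gamma_{ij}^{[k]}\}\\ &+\operatorname{tr}\{([S_{ii}]_{kk}\otimes A_j^{[k]\dagger}A_j^{[k]})\Gamma_{ji}^{[k]}\}\Big)+O(T^{-3/2}).\end{aligned}\tag{13}$$

*(c) For i.i.d. Gaussian samples, the FIM for the relative errors is $T\mathcal H$, and it is decoupled from the unknown source covariances. The leading terms of (11) and (12) are the CRLBs. The leading term of (13) is a lower bound on the MSE, on a fresh sample, of every locally unbiased estimator of $P_i^{[k]}$. For such an estimator it also bounds (5) from below, up to $O(T^{-3/2})$, provided that (6) holds with $q=3$.*

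Equations (10)–(13) are [1, Eqs. (34)–(39)], with all pairs collected in one vector. The rest of this section is the proof.

### B. The Regression

On symmetric $L\times L$ matrices, introduce an inner product, and define a linear map into that space:

$$\langle U,V\rangle=\tfrac12\operatorname{tr}\{S^{-1}US^{-1}V\},\qquad\mathcal LF=FS+SF^\dagger.$$

Since $S=\mathcal D(S)$, the map $\mathcal L$ commutes with $\mathcal D$ and $\mathcal O$. By cyclicity of the trace, every symmetric $V$ satisfies

$$\langle\mathcal LF,V\rangle=\operatorname{tr}\{F^\dagger S^{-1}V\}.\tag{14}$$

Taking $V=Z$ and $V=\mathcal LF'$ gives, for $F,F'\in\mathcal V$,

$$\langle\mathcal LF,Z\rangle=f^\dagger g,\qquad\langle\mathcal LF,\mathcal LF'\rangle=f^\dagger\mathcal Hf'.\tag{15}$$

The first equality is the definition of $g$. For the second, (14) equals

$$\sum_{i\ne j}\big(\operatorname{tr}\{F_{ij}^\dagger S_{ii}^{-1}F'_{ij}S_{jj}\}+\operatorname{tr}\{F_{ij}F'_{ji}\}\big),\qquad F_{ij}=\bigoplus_kF_{ij}^{[k]}.$$

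By (1), the first trace gives the $\odot$ blocks of (8). The second gives the commutation blocks.

Next, $Z$ is white in this inner product: for symmetric $U$ with $\mathcal D(U)=0$,

$$E\langle U,Z\rangle=0,\qquad E\{\langle U,Z\rangle^2\}=\tfrac1T\langle U,U\rangle.\tag{16}$$

To see this, put $w=S^{-1/2}s$ and $\tilde U=S^{-1/2}US^{-1/2}$. This whitens each group separately, and

$$\langle U,Z\rangle=\frac1T\sum_t\sum_{\{a,b\}}\tilde U_{ab}\,w_a(t)w_b(t),\qquad\langle U,U\rangle=\sum_{\{a,b\}}\tilde U_{ab}^2,$$

where $\{a,b\}$ runs over unordered pairs of entries from different groups. The products $w_a(t)w_b(t)$ are zero-mean and orthonormal. Indeed, when two of them are multiplied, either some group occurs exactly once and the expectation vanishes, or the same two groups occur twice and the expectation factors into two second moments. This proves (16).

With $U=\mathcal LF$, (15) and (16) give $E\{g\}=0$ and $\operatorname{Cov}(g)=\mathcal H/T$.

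### C. Influence Function

Let $\tau=\|Z\|+\|\delta P\|\le\rho$. We prove (10) with the sharper remainder $O(\rho\tau)$. All the explicit terms in (10) are $O(\tau)$, so the claim is trivial when $\rho$ exceeds a fixed positive constant. We may therefore assume that $\rho$ is small.

Then (4) holds, and $G=I+\Delta$ is invertible, with $\Delta=O(\tau)$. Rescale so that $BA=G$. We get

$$Y=G\bar SG^\dagger=\bar S+\mathcal L\Delta+O(\rho\tau),$$

and hence

$$\mathcal D(Y)^{-1}=S^{-1}+O(\rho),\qquad\mathcal O(Y)=Z+\mathcal L\mathcal E+O(\rho\tau)=O(\tau).$$

Substituting in (4) and using (14),

$$\langle\mathcal LF,\;Z+\mathcal L\mathcal E\rangle=O(\rho\tau)\|F\|\qquad\text{for all }F\in\mathcal V.\tag{17}$$

Up to the remainder, these are the normal equations for minimizing the norm of $Z+\mathcal L\mathcal E$. By (15) they read $g+\mathcal He=O(\rho\tau)$, which gives the first half of (10).

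For the second half, $\mathcal D(\Delta)$ commutes with $\Pi_i$, so

$$\delta P_i=A(G^{-1}\Pi_iG-\Pi_i)A^{-1}=A(\Pi_i\mathcal E-\mathcal E\Pi_i)A^{-1}+O(\tau^2).\tag{18}$$

The last sentence of part (a) is now immediate.

### D. Covariance and MSE

Each relation in (10) has the form $u=u_0+O(\rho^2)$, where $u$ and $u_0$ are $O(\rho)$ and $E\{u_0\}=0$. Hence $uu^\dagger=u_0u_0^\dagger+O(\rho^3)$. Under (6) with $q=3$,

$$E\{u\}=O(1/T),\qquad E\{uu^\dagger\}=\operatorname{Cov}(u_0)+O(T^{-3/2}).$$

Since $\operatorname{Cov}(\mathcal H^{-1}g)=\mathcal H^{-1}/T$, this proves (11) and (12).

The average inside (5) equals

$$\operatorname{tr}\{\delta P_i^{[k]}[\bar X]_{kk}\delta P_i^{[k]\dagger}\}=\operatorname{tr}\{\delta P_i^{[k]}[X]_{kk}\delta P_i^{[k]\dagger}\}+O(\rho^3).\tag{19}$$

Up to $O(T^{-3/2})$, we may thus evaluate the MSE on a fresh sample and replace $\delta P_i^{[k]}$ by its linear term. By (9), we need the mean square of

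$$\sum_{j\ne i}\big(A_i^{[k]}F_{ij}^{[k]}s_j^{[k]}-A_j^{[k]}F_{ji}^{[k]}s_i^{[k]}\big),$$

where $f$ is independent of $s$, with mean zero and covariance $\mathcal H^{-1}/T$. Terms with different $j$ are orthogonal because $\mathcal H^{-1}$ is block diagonal over pairs. The two terms with the same $j$ are orthogonal because $s_i$ and $s_j$ are uncorrelated. Applying (1) to each term gives (13), which completes part (b).

### E. FIM, CRLB and MMSE

We use two textbook facts [14, Ch. 3]:

- For $T$ i.i.d. samples from $\mathcal N(0,R(\theta))$, the FIM has entries $\frac T2\operatorname{tr}\{R^{-1}\partial_aR\,R^{-1}\partial_bR\}$.
- If the FIM $\mathcal I$ is invertible, a locally unbiased estimator of a function of $\theta$ with Jacobian $J$ has covariance at least $J\mathcal I^{-1}J^\dagger$.

After rescaling, a model near the true one has mixing matrix $A(I+F)^{-1}$ with $F\in\mathcal V$, and source covariance $\Sigma=\mathcal D(\Sigma)$. The covariance of $A^{-1}x$ is then

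$$R=(I+F)^{-1}\Sigma(I+F)^{-\dagger}.$$

Its differential at $(0,S)$ is $d\Sigma-\mathcal L\,dF$. The two terms are orthogonal, since the first is block diagonal over groups and the second is off-diagonal. By (15), the Fisher quadratic form is

$$T\,df^\dagger\mathcal H\,df+T\langle d\Sigma,d\Sigma\rangle.$$

The projections do not depend on $\Sigma$, and by the expansion in (18) their Jacobian in $f$ is $J_i^{[k]}$. The CRLBs are therefore the leading terms of (11) and (12).

Multiplying the bound for $\operatorname{vec}P_i^{[k]}$ by $[X]_{kk}\otimes I_M$ and taking the trace bounds the MSE on a fresh sample. The value of this trace was found in Sec. IV-D. Equation (19), which holds for any estimator, transfers the bound to (5). This proves part (c). $\blacksquare$

## V. WELL-POSEDNESS AND THE SMALL-ERROR CONDITION

We now show that the minimizer of (3) does have small errors. For this we need the uniqueness assumption of [1, Sec. V].

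**(A3)** Every invertible $B\in\mathcal A$ with $\mathcal O(BXB^\dagger)=0$ yields the projections $P_1,\dots,P_N$, up to their order.

**Theorem 2.** *Assume (A1)–(A3) and i.i.d. samples. Then $C$ attains its minimum whenever $\bar X$ is positive definite. Take $\hat P_i$ from any measurably chosen minimizer, with components of equal dimension labelled so as to minimize $\|\delta P\|$. Put $\hat P_i=0$ if $\bar X$ is singular. Let $q\ge2$.*

*(a) With no further moment assumption, $\sqrt T\operatorname{vec}\delta P_i^{[k]}$ converges in distribution to $\mathcal N(0,J_i^{[k]}\mathcal H^{-1}J_i^{[k]\dagger})$.*

*(b) If $s(t)$ has a bounded density and a finite moment of some order greater than $2q$, then (6) holds.*

*(c) If $s(t)$ has a finite moment of order $2q$, with or without a density, then (6) holds for the estimator that is also set to zero whenever $\operatorname{cond}\bar X$ exceeds a fixed threshold larger than $\operatorname{cond}X$.*

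The proof is in Appendix A. Part (b) applies, for every $q$, to Gaussian sources and to finite mixtures of nondegenerate Gaussians. These are the two cases simulated in [1].

## VI. DISCUSSION

### A. Comparison With the Original Derivation

In [1], the Hessian and the covariance of the gradient are calculated separately and turn out to agree. Here both are read from (14): the first through the normal equations (17), and the second through the whiteness (16). The same Gram matrix is also the FIM. The proof never permutes the data, solves for individual blocks, or computes the covariance of a Kronecker-vectorized sample matrix. Kronecker products serve only to put the answer in its published form. The remainder in (10) is a deterministic bound valid for all data, so the moment statements follow by taking expectations.

### B. Scope

The leading terms depend on second moments only, and so does the limit law in Theorem 2(a). The $O(T^{-3/2})$ remainders use (6), and we do not claim them for all distributions with finite variance.

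The leading matrix in (12) is singular, because $\operatorname{tr}P_i^{[k]}=m_i$ is fixed. The statement in [1] that its inverse is the FIM must therefore be read in free coordinates, as in Theorem 1(c).

## APPENDIX A: PROOF OF THEOREM 2

Write $r=\|\bar S-S\|$, and let $B_i$ consist of the rows of $B$ in group $i$.

*Existence and consistency.* Rescale $B$ so that each $B_i$ has orthonormal rows. The matrices in $\mathcal A$ with this property, singular ones included, form a compact set. On it, $\mathcal D(Y)$ is positive definite, and

$$C=\tfrac12\log\det\mathcal D(Y)-\log|\det B|-\tfrac12\log\det\bar X$$

is jointly continuous in $B$ and positive definite $\bar X$, with values in $[0,\infty]$. So the minimum is attained at an invertible $B$.

Along any sequence $\bar X\to X$, we have $\min C\le C(A^{-1})\to0$. Every limit point of minimizers thus has zero contrast at $X$. It is therefore invertible, and by (A3) it yields the true projections. Hence $\|\delta P\|\to0$ as $r\to0$, uniformly over minimizers.

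Sec. IV-C gives $\|\delta P\|=O(\|Z\|)+O(\rho\tau)$. For small $\rho$, the part of the last term that contains $\|\delta P\|$ can be absorbed on the left. Hence, for some $\eta>0$,

$$\|\delta P\|=O(\|Z\|)=O(r)\qquad\text{whenever }r\le\eta.\tag{20}$$

*Part (a).* By the law of large numbers, $r\to0$ almost surely. By (16), $\sqrt TZ$ is bounded in probability. By (20), the remainder $O(\rho\tau)$ is $O(r\|Z\|)$ for $r\le\eta$, so it is negligible at scale $T^{-1/2}$. The central limit theorem gives $\sqrt Tg\to\mathcal N(0,\mathcal H)$ in distribution, and (a) follows.

*A global bound.* Let $\operatorname{bdiag}$ retain the blocks $[\cdot]_{kk}$. It commutes with multiplication by elements of $\mathcal A$. Equation (4) says that $\operatorname{bdiag}\{Y\mathcal D(Y)^{-1}\}=I$. Multiplying by $B^{-1}$ on the left and by $\Pi_iB$ on the right gives

$$\hat P_i=\operatorname{bdiag}\{\bar XB_i^\dagger(B_i\bar XB_i^\dagger)^{-1}B_i\}=\operatorname{bdiag}\{\bar X^{1/2}Q_i\bar X^{-1/2}\},$$

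where $Q_i$ is the orthogonal projection onto the range of $\bar X^{1/2}B_i^\dagger$. Consequently,

$$\|\hat P_i\|_2\le(\operatorname{cond}\bar X)^{1/2}.\tag{21}$$

*Parts (b) and (c).* The Marcinkiewicz-Zygmund inequality [15] implies that a mean of $T$ centred i.i.d. variables with finite $p$th moment, $p\ge2$, has $p$th absolute moment $O(T^{-p/2})$. Thus $E\{r^p\}=O(T^{-p/2})$ if $s(t)$ has a finite moment of order $2p$.

In case (c), the threshold is inactive for small $r$, and the estimator is bounded by (21). With (20), this gives $\rho=O(r)$ for all data, and (6) follows.

In case (b), $\bar S$ is almost surely invertible for $T\ge L$. Using (20) for $r\le\eta$, and (21) together with $\|\bar S\|=O(r)$ for $r>\eta$, we obtain

$$\rho=O\big(r\,(1+\|\bar S^{-1}\|_2)^{1/2}\big).$$

By Appendix B, every fixed moment of $\|\bar S^{-1}\|_2$ is bounded for large $T$. Hölder's inequality, with $p>q$ such that $s(t)$ has a moment of order $2p$, gives (6). $\blacksquare$

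## APPENDIX B: INVERSE MOMENTS OF THE SAMPLE COVARIANCE

Suppose that the samples are i.i.d., with a bounded density and finite variance. Let $\sigma$ be the smallest singular value of $V=[s(1),\dots,s(L)]$.

If $\sigma\le u$, some column of $V$ lies within $\sqrt L\,u$ of the span of the others. The matrices with this property and with $\|V\|\le R$ have volume $O(uR^{L^2-1})$. Together with Chebyshev's inequality, this gives

$$\Pr\{\sigma\le u\}=O(uR^{L^2-1}+R^{-2}).$$

With $\alpha=1/(L^2+1)$ and $R=u^{-\alpha}$, the bound is $O(u^{2\alpha})$. Hence $E\{\sigma^{-\alpha}\}<\infty$.

For $T\ge L$, form $n=\lfloor T/L\rfloor\ge T/(2L)$ disjoint batches of $L$ samples, with smallest singular values $\sigma_1,\dots,\sigma_n$. By the arithmetic-geometric mean inequality,

$$\lambda_{\min}(\bar S)\ge\frac1T\sum_{a=1}^n\sigma_a^2\ge\frac1{2L}\prod_{a=1}^n\sigma_a^{2/n}.$$

For any $p>0$ and $n\ge2p/\alpha$, independence and Jensen's inequality now give

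$$E\{\|\bar S^{-1}\|_2^p\}\le(2L)^p\big(E\{\sigma^{-2p/n}\}\big)^n\le(2L)^p\big(E\{\sigma^{-\alpha}\}\big)^{2p/\alpha},$$

which does not depend on $T$. $\blacksquare$
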